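# The Complexity of Posterior Mode Learning for Sparse Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Markov chain of order $m$ on $J$ symbols groups its $N=J^m$ contexts into classes that share a transition distribution. Xiong, Jääskinen and Corander proposed a fast recursion on a Delaunay triangulation to search for the posterior mode partition, with no guarantee of finding it. We determine what can be guaranteed under their default prior. For a sequence of length $n$, the mode can be found in polynomial time when $J=2$ and in time $n^{O(\sqrt N)}$ when $J=3$. Under the Exponential Time Hypothesis the square root is optimal, and for $J\ge4$, which includes DNA, time $2^{\Omega(N)}$ is necessary. For $J\ge3$, the smallest loss in log posterior that can be guaranteed in polynomial time is $n^{(J-1)/(J+1)+o(1)}$, unless P = NP. Finally, for $J\ge4$ optimization is strictly harder than full Bayesian inference. For DNA sequences of length polynomial in $N$, the posterior can be sampled and normalized in time $\exp(N^{2/3+o(1)})$. Under the same hypothesis, this time does not suffice to come within a factor $\exp(N^{1/3-\varepsilon})$ of the modal probability.

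**Keywords:** clustering, computational complexity, Delaunay triangulation, posterior mode, sparse Markov chains.

## 1 Introduction

Sparse Markov chains (SMC) reduce the dimension of a higher order chain by letting arbitrary sets of contexts share one transition distribution (Jääskinen et al., 2014). When the classes must form a context tree, both the most probable model and the average over models can be computed efficiently (Kontoyiannis et al., 2022). An SMC may use any partition of the $N$ contexts, and the general exact methods take time exponential in $N$ (Jensen, 1969; Kohonen and Corander, 2013).

Dahl (2009) showed that the posterior mode of certain univariate clustering models can be found quickly after sorting the data. Xiong et al. (2016) sought a multivariate counterpart for SMC models. They replaced the sorted order by a Delaunay triangulation of the estimated transition vectors and merged neighbors according to Bayes factors. Their procedure is fast and its local decisions are consistent, but, as they point out, Dahl's guarantee of global optimality is lost. Later consistency results, such as those of Majumder et al. (2022) for convex clustering, concern recovery of a fixed generating partition and do not address this optimization problem.

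Here we determine, for every alphabet size, how much of the guarantee can be restored. The answer follows the geometry of Delaunay graphs in the simplex. For two symbols these graphs are paths, and the mode is easy to find. For three symbols they are planar, and a recursion on separators finds the mode in subexponential time. From four symbols on they can be complete, and exponential time is necessary. We also find the exact exponent of the best approximation available in polynomial time.

Mode search is usually adopted as a cheap substitute for computing with the whole posterior. We show that for DNA the worst-case costs are in the opposite order: even a very poor approximation of the mode takes more time than accurate posterior sampling.

Several earlier ideas enter the proofs. Separation of modal clusters by convexity appears in Rajkowski and Noble (2019). The binary case, included for completeness, combines it with dynamic programming as in Dahl (2009) and Kurkoski and Yagi (2014). Recursion on separators of an unknown Voronoi diagram follows Marx and Pilipczuk (2015). The rate in our polynomial-time upper bound reflects a known power law for channel quantization (Kartowsky and Tal, 2017). Daumé (2007) notes that modal clustering is NP-hard in general. Our planar reduction uses chains of points, as in Mahajan et al. (2012), and shrinks them until the divergence is nearly quadratic, as in Ackermann et al. (2011).

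The closest work is that of Cohen-Addad et al. (2018). They used the moment curve and a covering problem to show that $k$-median and $k$-means with penalties become harder between dimensions two and three, and we borrow that device. In their problem, the admissible centers, their number and the penalties are part of the input. Here all of these are determined by a fixed prior, and the counts must come from a single sequence.

Section 2 fixes the model, Section 3 presents the algorithms, and Section 4 states the lower bounds. Section 5 discusses their scope. The longer proofs are in the appendix.

## 2 Sparse Markov chain models

Let $\mathcal X=\{1,\dots,J\}$ and $d=J-1$. A *context* is one of the $N=J^m$ words in $\mathcal X^m$, written in time order.

**Definition 1** (Sparse Markov chain)**.** *An SMC of order $m$ consists of a partition $S$ of the contexts and one transition probability vector for each class of $S$.*

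We condition on the first $m$ symbols of the observed sequence $\mathbf x$, and let $n\ge2$ be the number of remaining symbols. Context $i$ has the vector $a_i$ of transition counts, the total $w_i=|a_i|=\sum_j a_{ij}$ and, if $w_i>0$, the frequency vector $\hat p_i=a_i/w_i$. For a set $A$ of contexts, put $a_A=\sum_{i\in A}a_i$ and $\hat p_A=a_A/|a_A|$.

We use the default prior of Xiong et al. (2016). The partition is uniform, and the transition vectors are independent Dirichlet$(\alpha_1,\dots,\alpha_J)$. The $\alpha_j$ are fixed positive rationals with sum $\alpha$. Writing $\theta^a=\prod_j\theta_j^{a_j}$, we have

$$p(S|\mathbf x)\propto\exp\sum_{A\in S}f(a_A),\qquad f(a)=\log E\,\theta^a=\log\left\{\frac{\Gamma(\alpha)}{\Gamma(|a|+\alpha)}\prod_j\frac{\Gamma(a_j+\alpha_j)}{\Gamma(\alpha_j)}\right\}.\tag{1}$$

Let $h(a)=\max_\theta\log\theta^a$. Stirling's formula gives

$$h(a)-C\log(|a|+2)\le f(a)\le h(a).\tag{2}$$

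Throughout, $C$ and the implied constants may depend on $J$, the prior and other fixed parameters. With KL denoting the Kullback–Leibler divergence, define the *cost* of a class by

$$R(A)=\sum_{i\in A}h(a_i)-f(a_A)=\sum_{i\in A}w_i\,\mathrm{KL}(\hat p_i\|\hat p_A)+h(a_A)-f(a_A)\ge0.\tag{3}$$

If $R(S)=\sum_{A\in S}R(A)$, then $p(S|\mathbf x)\propto e^{-R(S)}$. The placement of unobserved contexts does not affect $R(S)$.

**Definition 2** (Deficit)**.** *The deficit of $S$ is $\operatorname{def}(S)=R(S)-\min_{S'}R(S')$. It is the logarithm of the factor by which $p(S|\mathbf x)$ falls short of the modal probability.*

## 3 Learning SMC models with guarantees

The function $f$ is the log-Laplace transform of $\log\theta$, and it is strictly convex. Call a count vector $c$ with $1\le|c|\le n$ a *candidate*, and set $g_c=\nabla f(c)$ and $o_c=\langle g_c,c\rangle-f(c)$. Then

$$f(a)\ge\langle g_c,a\rangle-o_c,\tag{4}$$

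with equality at $a=c$. Taking $a=0$ shows that $o_c\ge0$. For a set $I$ of observed contexts and sets $U,H$ of candidates, let

$$\Psi_{I,U}(H)=\sum_{i\in I}\max_{c\in U\cup H}\langle g_c,a_i\rangle-\sum_{c\in H}o_c,$$

where an empty maximum is $-\infty$. We write $\Psi$ when $I$ contains all observed contexts and $U=\emptyset$.

Given $H$, assign each context to a maximizing candidate. By (4), the resulting partition satisfies $\sum_Af(a_A)\ge\Psi(H)$. Conversely, if $H$ is the set of nonzero class counts of a partition, then $\Psi(H)\ge\sum_Af(a_A)$. Hence any maximizer of $\Psi$ yields a posterior mode.

The assignment is governed by the convex *cells*

$$\{p:\langle g_c,p\rangle\ge\langle g_{c'},p\rangle\text{ for all }c'\in H\},\qquad c\in H.$$

They form a subdivision of the simplex, dual to a weighted Delaunay graph. For $J=3$, its vertices lie in a known set $\mathcal V$ of $n^{O(1)}$ points, namely the pairwise intersections among the lines $\langle g_c-g_{c'},p\rangle=0$ and the sides of the simplex. Algorithm 1 guesses a small separator of the optimal subdivision and recurses on its two sides.

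**Algorithm 1:** Exact recursive learning for three symbols, $\mathrm{Solve}(I,U,k)$.

1. If $k\le2$, return the best set of at most $k$ candidates for $\Psi_{I,U}$.
2. Otherwise, consider every set $H_0$ of at most $C\sqrt k$ candidates, and every closed polygonal region $\Omega$, possibly disconnected, bounded by at most $C\sqrt k$ segments with endpoints in $\mathcal V$. For each choice:
   - put $I_1=\{i\in I:\hat p_i\in\Omega\}$ and $I_2=I\setminus I_1$;
   - compute $H_r=\mathrm{Solve}(I_r,U\cup H_0,\lfloor2k/3\rfloor)$ for $r=1,2$.
3. Return the set $H_0\cup H_1\cup H_2$ with the largest value of $\Psi_{I,U}$.

**Theorem 1.** *A posterior mode can be found with $O(N^2)$ evaluations of $f$ when $J=2$, and in time $n^{O(\sqrt N)}$ when $J=3$.*

*Proof.* For $J=2$ the cells are intervals. Some mode therefore consists of consecutive blocks in the order of $\hat p_{i1}$, whatever the totals $w_i$. Dynamic programming over the last block finds it.

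For $J=3$, we show by induction on $k$ that Solve does at least as well as every set $H^*$ with $|H^*|\le k$. Since $o_c\ge0$,

$$\Psi_{I,U}(H_0\cup H_1\cup H_2)\ge\Psi_{I_1,U\cup H_0}(H_1)+\Psi_{I_2,U\cup H_0}(H_2)-\sum_{c\in H_0}o_c.\tag{5}$$

This settles the case $H^*=\emptyset$, on taking $H_0=\emptyset$. Otherwise, discard the members of $H^*$ whose cells have empty interior, which cannot lower its value. By Euler's formula, diagonals cut the remaining cells into $T=O(k)$ triangles. Give weight one to one triangle in each cell, and weight zero to the others.

The graph of triangles sharing an edge is planar. By the separator theorem of Lipton and Tarjan (1979), deleting $O(\sqrt T)$ triangles leaves two sides with no adjacency between them, each carrying at most two thirds of the weight. Let $H_0$ label the cells that contain a deleted triangle. Every other cell lies wholly on one side. This splits $H^*\setminus H_0$ into sets $H_1^*,H_2^*$ of size at most $2k/3$.

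Let $\Omega$ be the union of the triangles on the first side. Its boundary consists of $O(\sqrt k)$ edges of deleted triangles and $O(\sqrt k)$ segments on the sides of the simplex. Each context in $I_r$ has a best member of $H^*$ in $H_0\cup H_r^*$. Thus (5) is an equality for $H_1^*,H_2^*$, and the induction is complete.

The running time satisfies $t(k)\le n^{O(\sqrt k)}t(2k/3)$, and we start from $k=N$. The differences $g_c-g_{c'}$ are rational by the digamma recurrence, so the geometry can be computed exactly. The unnormalized probabilities in (1) are rationals with $O(n\log n)$ bits, so polynomially many digits of $\Psi$ suffice. □

In polynomial time, simple binning gives a guarantee for every alphabet. Subsequent merges with Bayes factor above one can only improve it.

**Theorem 2.** *A partition of deficit $O(n^{(J-1)/(J+1)}\log n)$ can be found in polynomial time.*

*Proof.* Group the contexts according to the grid cube of side $\delta\le1$ that contains $\sqrt{\hat p_i}$, with roots taken coordinatewise. These points lie on the unit sphere, so there are $O(\delta^{-d})$ groups.

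In a group $A$, take the frequency vector $p$ of one member and put $\theta=(p+\delta^2\mathbf 1)/(1+J\delta^2)$. Every member satisfies $|\hat p_{ij}-\theta_j|=O(\delta\sqrt{\theta_j})$. The chi-squared bound then gives $\mathrm{KL}(\hat p_i\|\theta)=O(\delta^2)$. Replacing $\theta$ by $\hat p_A$ can only lower the weighted sum of these divergences. By (2) and (3), $\operatorname{def}(S)\le R(S)=O(n\delta^2+\delta^{-d}\log n)$. Take $\delta$ of order $n^{-1/(d+2)}$. □

Summation over partitions also admits a recursion on separators, and this one works in every dimension. In a sum, the contexts depend on nearby class parameters only through a few moments.

**Theorem 3.** *Let $J\ge3$, $0<\varepsilon\le1/2$ and $\ell=\log(nN/\varepsilon)$. In time*

$$\exp\{O(N^{(J-2)/(J-1)}\ell^{J+3})\}$$

*one can compute $p(\mathbf x)=\sum_Sp(\mathbf x|S)p(S)$ to relative error $\varepsilon$, and draw a partition whose law is within total variation distance $\varepsilon$ of the posterior.*

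*Proof.* See Appendix A. □

## 4 Hardness results

We use the Exponential Time Hypothesis (ETH) in its randomized form: for some $c>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided with bounded error in time $O(2^{cs})$ (Impagliazzo et al., 2001). The first two results match Theorems 1 and 2.

**Theorem 4.** *Assume ETH, and consider sequences with $n\le N^C$ for a sufficiently large constant $C$.*

*(a) For $J=3$, no algorithm finds a posterior mode in time $2^{o(\sqrt N)}$.*

*(b) For $J\ge4$, no algorithm finds a posterior mode in time $2^{o(N)}$.*

*Proof.* See Appendices C and D. □

Dynamic programming over subsets finds the mode in time $2^{O(N)}n^{O(1)}$ (Jensen, 1969). For DNA, only the constant in its exponent can be improved.

**Theorem 5.** *For every $J\ge3$ and $\varepsilon>0$, it is NP-hard to find a partition of deficit at most $n^{(J-1)/(J+1)-\varepsilon}$.*

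*Proof.* See Appendix C. □

Theorems 3 and 4(b) already separate optimization from sampling. The separation persists when the optimizer may miss the modal probability by a very large factor.

**Theorem 6.** *Assume ETH. For every $J\ge4$ and $\varepsilon>0$ there are $c,C>0$ such that, on sequences with $n\le N^C$, no algorithm finds a partition of deficit at most $N^{(J-3)/(J-1)-\varepsilon}$ in time $\exp(N^{(J-2)/(J-1)+c})$.*

*Proof.* See Appendix D. □

| Alphabet | Time for the exact mode | Best deficit in polynomial time |
|---|---|---|
| $J=2$ | polynomial | $0$ |
| $J=3$ | $\exp(N^{1/2+o(1)})$ | $n^{1/2+o(1)}$ |
| $J=4$ (DNA) | $\exp(\Theta(N))$ | $n^{3/5+o(1)}$ |
| $J\ge5$ | $\exp(\Theta(N))$ | $n^{(J-1)/(J+1)+o(1)}$ |

Table 1: Worst-case complexity of the posterior mode. The middle column assumes ETH and $n$ polynomial in $N$. The last column assumes P ≠ NP.

## 5 Discussion

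The bound of $3N-6$ Delaunay edges quoted by Xiong et al. (2016) is a planar fact, and so belongs to three-symbol alphabets. Planarity is also what makes exact recursive learning possible in Theorem 1. In the tetrahedron, contexts with small counts can link arbitrary pairs of classes. Maximization is sensitive to these links, because it selects the single best class for each context. Summation averages over the classes and smooths the links out.

The lower bounds concern the worst case. They are compatible with the good empirical performance of greedy merging, and the sequences in Theorems 4 and 6 have length a large power of $N$. We have not determined the complexity of the mode for data generated by an SMC, or under other partition priors. The optimal running time for the deficits in Theorem 6 also remains open.

## Appendix

### A Proof of Theorem 3

We represent the partition by random sites, in the spirit of the urn construction of Stam (1983). We then summarize the sites by local moments, as in the fast multipole method (Greengard and Rokhlin, 1987).

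**Discretization.** Let $r=\lceil C(n^2+N^2)/\varepsilon\rceil$. Draw $\theta$ from the Dirichlet prior and $y\sim\text{Multinomial}(r,\theta)$, and let $\lambda_y$ be the marginal probability of $y$. With falling factorials $(x)_k$ and rising factorials $x^{(k)}$,

$$e^{f(a)}=E\frac{\prod_j(y_j)_{a_j}}{(r)_{|a|}}=E\frac{\prod_j(y_j+\alpha_j)^{(a_j)}}{(r+\alpha)^{(|a|)}}.$$

The monomial $y^a$ lies between the two numerators. Hence, for $|a|\le n$,

$$\sum_y\lambda_y(y/r)^a=\exp\{f(a)+O(|a|^2/r)\}.\tag{6}$$

For each $y$, create $r$ *sites* $t$ with $\theta_t=y/r$ and independent indicators $X_t\sim\text{Bernoulli}(\lambda_y/r)$. There are $T=e^{O(\ell)}$ sites. Put $\phi_i(t)=\theta_t^{a_i}e^{-h(a_i)}$. If $\zeta$ maps the contexts to sites with $X_t=1$, give the pair $(X,\zeta)$ the weight $P(X)\prod_i\phi_i(\zeta_i)$.

The map $\zeta$ induces $S$ exactly when it is constant on each class and sends different classes to different sites. For any choice of one $y$ per class, a fraction at least $1-N^2/r$ of the choices of copies give distinct sites. By (6), the total weight inducing $S$ is

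$$\exp\{-R(S)+O((n^2+N^2)/r)\}.$$

It therefore suffices to normalize and sample this discrete model. The marginal weight of $X$ is $P(X)\prod_iF_i$, where $F_i=\sum_tX_t\phi_i(t)$. Given $X$, the $\zeta_i$ are independent, with probabilities $X_t\phi_i(t)/F_i$.

**Stability.** By (2) and (6), $EF_i\ge n^{-C}$. Increasing functions of independent indicators are positively correlated (Harris, 1960). So for every set $I$ of contexts,

$$E\prod_iF_i\ge n^{-C|I|}\,E\prod_{i\notin I}F_i.$$

Expanding the product gives

$$E\prod_i(F_i+\eta)\le(1+\eta n^C)^N\,E\prod_iF_i.$$

Take $\eta=\varepsilon/(10Nn^C)$. Replacing each $F_i$ by any $\tilde F_i\in[F_i,F_i+\eta]$ raises the weights pointwise, and raises their total by a factor at most $e^{\varepsilon/10}$. It therefore changes the law of $X$ by at most $\varepsilon/10$ in total variation. If a sampled $X$ has some $F_i=0$, we output an arbitrary partition. We shall use

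$$\tilde F_i=\eta/2+\sum_tX_t\tilde\phi_i(t),\qquad\text{where }|\tilde\phi_i-\phi_i|\le\eta'=\eta/(2T).$$

Note that $\log(1/\eta')=O(\ell)$.

**Local moments.** The *scale* of context $i$ is the least integer $s\ge0$ with $w_i\le4^s$. A *group* consists of the contexts of one scale $s$ whose points $\sqrt{\hat p_i}$ lie in one grid cube of side $2^{-s}$. Unobserved contexts receive an arbitrary $\hat p_i$. There are at most $N$ groups.

For a group $G$, let $z_G$ be one of its points. Let $B_G$ be the ball about $z_G$ of radius $\rho_G=C\sqrt\ell\,2^{-s}$. Identify site $t$ with $z_t=\sqrt{\theta_t}$. At scale zero, $B_G$ contains every site. At other scales $w_i>4^{s-1}$, and

$$\phi_i(t)=e^{-w_i\mathrm{KL}(\hat p_i\|\theta_t)}\le e^{-w_i\|\sqrt{\hat p_i}-z_t\|^2}.$$

Thus $\phi_i\le\eta'$ outside $B_G$ for all $i\in G$, and there we set $\tilde\phi_i=0$.

At the sites, $\phi_i$ agrees with the entire function

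$$\Phi_i(z)=e^{-h(a_i)}z^{2a_i}\exp\Big\{w_i\Big(1-\sum_jz_j^2\Big)\Big\},\qquad z\in\mathbb C^J.$$

Since $e^{-h(a_i)}|z^{2a_i}|\le\|z\|^{2w_i}$ and $xe^{1-x}\le1$, we have $|\Phi_i(z)|\le\exp(2w_i\|\operatorname{Im}z\|^2)$. This is $e^{O(\ell)}$ on the polydisc of radius $2\rho_G$ about $z_G$. By Cauchy's estimates, the Taylor coefficient of $((z-z_G)/\rho_G)^\nu$ has modulus at most $e^{O(\ell)}2^{-|\nu|}$.

Truncate the series at degree $O(\ell)$, and round the coefficients and the monomial values to $O(\ell)$ binary places. This defines $\tilde\phi_i$ on $B_G$ with error at most $\eta'$. All the $\tilde F_i$ with $i\in G$ are now determined by one vector $Y_G$, the sum of the $O(\ell^J)$ rounded monomials over the sites in $B_G$ with $X_t=1$. This vector and its partial sums take at most $\exp\{O(\ell^{J+1})\}$ values.

**Recursion.** Project orthogonally onto $\mathbf 1^\perp\cong\mathbb R^d$. On the nonnegative part of the unit sphere this map is bi-Lipschitz, because $\langle z,\mathbf 1\rangle\ge1$ there. Consequently a point lies in $O(\ell^{J/2})$ projected balls of each scale, and in $q=O(\ell^{J/2+1})$ projected balls altogether.

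We use the following theorem of Miller et al. (1997). Suppose that $K$ balls in $\mathbb R^d$ cover no point more than $q$ times. Then one can delete $O(q^{1/d}K^{1-1/d})$ of them and split the rest into two families, each of size at most $K(d+1)/(d+2)$, so that no ball of one family meets a ball of the other. Exhaustive search finds such a split within our time bound.

Apply this to the projected balls. List first the sites in the balls of the first family, ordered recursively, then those of the second family, and then the remaining sites. Call a group *active* at a position in the list if its ball contains sites on both sides of that position. The active groups were all deleted along one branch of the recursion. Summing a geometric series, and using $q^{1/d}=O(\ell^2)$, bounds their number by $O(\ell^2N^{1-1/d})$.

Sum over the $X_t$ in this order, keeping as state the partial sums of $Y_G$ for the active groups. Multiply by $\prod_{i\in G}\tilde F_i$ when $Y_G$ is complete. There are $\exp\{O(N^{1-1/d}\ell^{J+3})\}$ states. The forward pass gives the total weight, which yields $p(\mathbf x)$ after multiplication by $e^{\sum_ih(a_i)}$ and division by the $N$th Bell number. Backward sampling gives $X$, and then we draw $\zeta$. □

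### B From point sets to sequences

Let $J\ge3$. Fix $\xi\in(0,1/4)$ and an interior point $p^*$ of the simplex with $p_3^*=\xi/8$, both rational. Let $\iota$ be a linear isometry from $\mathbb R^d$ onto the vectors $v\in\mathbb R^J$ with zero sum, equipped with the squared norm $\frac12\sum_jv_j^2/p_j^*$.

Consider points $x_i\in\mathbb R^d$ of norm at most $D_0$ and at mutual distance at least $1/2$. Give them masses $\mu_i\in\{\mu,1\}$, where $1/\mu$ is an integer dividing a large integer $W$. For a set $A$ with total mass $\mu(A)$ and centroid $z$, put

$$Q(A)=\sum_{i\in A}\mu_i\|x_i-z\|^2=\frac1{\mu(A)}\sum_{\{i,j\}\subset A}\mu_i\mu_j\|x_i-x_j\|^2.\tag{7}$$

Let $b$ be of order $\log W$ and let $\delta=\sqrt{b/W}$. Represent $x_i$ by an integer vector $a_i$ that has total $W\mu_i$ and is within $O(1)$ of $W\mu_i(p^*+\delta\iota x_i)$.

**Lemma 1.** *Suppose that $\rho=\delta D_0+1/(\delta W\mu)$ is sufficiently small. There is a computable constant $C_0$ such that, with $\Lambda=\frac d2\log W+C_0$, uniformly in nonempty $A$,*

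$$R(A)=\Lambda+\tfrac d2\log\mu(A)+bQ(A)+O\big(\rho+\rho\, bQ(A)\big).\tag{8}$$

*Proof.* All frequency vectors are within $O(\rho)$ of $p^*$. There KL equals the squared norm above, up to a factor $1+O(\rho)$. Rounding moves each $x_i$ by $O(\rho)$, so by (7) it changes $Q(A)$ by a factor $1+O(\rho)$. The sum of divergences in (3) is therefore $(1+O(\rho))bQ(A)$. Near $p^*$, Stirling's formula gives

$$h(a)-f(a)=\tfrac d2\log|a|-\sum_j(\alpha_j-\tfrac12)\log(a_j/|a|)+\text{const}+O(1/|a|),$$

which supplies the other terms. □

Transition counts obey flow constraints, so they cannot all be prescribed. The next lemma prescribes them at a constant fraction of the contexts.

**Lemma 2.** *Let $a_1,\dots,a_K$ be count vectors with a sufficiently large overall total $w$. Suppose that all entries are at least $\log^2w$ and that all $\hat p_{i3}\le\xi/4$. In time polynomial in $w$ one can construct an order $m$ and a sequence, with $K\le N=O(K)$ and $n=O(K^\xi w)$, in which $K$ contexts have these counts. The restriction of any partition $S$ to these contexts has deficit at most $\operatorname{def}(S)$ for the data $a_1,\dots,a_K$.*

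*Proof.* Call a word *special* if it begins with $12$ and ends with $1$. Take the least $m\ge3$ with $J^{m-3}\ge K$, and give each vector its own special word. Start the sequence with $3^m$, that is, $m$ copies of the symbol 3.

Define $B_m=1$ and $B_k=B_{k+1}+\lceil\xi B_{k+1}\rceil$ for $k<m$. For each $i$, with special word $u=u_1\cdots u_m$, and each symbol $j$, append $a_{ij}$ copies of the following collection of blocks:

- one block $u\,j\,3^m$;
- for each $k=0,\dots,m-1$, exactly $\lceil\xi B_{k+1}\rceil$ blocks $u_1\cdots u_k3^m$.

A collection has length $O(m(1+\xi)^m)=O(K^\xi)$. Apart from one visit to $u$, followed by $j$, every context that it visits begins with 2 or 3, or ends with 3. So the special words have the required counts.

The only other transitions that can emit a symbol different from 3 are those emitting $u_{k+1}$ from the context $3^{m-k}u_1\cdots u_k$. A collection has $B_{k+1}$ of these, and at least $\xi B_{k+1}$ accompanying transitions that emit 3 from the same context. Thus every observed nonspecial context has frequency at least $\xi/2$ for the symbol 3. Its total is at least $\log^2w$.

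If a class contains observed contexts of both kinds, separate the two kinds. By (2) and Pinsker's inequality, the cost falls by at least $(\xi/4)^2\log^2w-O(\log n)>0$. Hence $R(S)$ is at least the sum of the costs of its two restrictions, and $\min R$ is the sum of the two minima. The claim about deficits follows. □

In the applications below, $W$ is a large fixed power of the other parameters, so the hypotheses of both lemmas hold. All coordinates can be chosen algebraic and computed to the required accuracy in polynomial time.

### C Proofs of Theorems 4(a) and 5

A *tile* is a pair of points at distance 1, or the vertex set of an equilateral triangle with squared side $5/4$. Call a pair of points *short* if it lies in a tile.

**Lemma 3.** *From a 3-CNF formula with $s$ clauses one can construct in polynomial time a planar set $P_0$, with $s\le|P_0|=O(s^2)$ and diameter $O(s)$, such that:*

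*(i) $P_0$ can be partitioned into tiles if and only if the formula is satisfiable;*

*(ii) every pair that is not short has squared distance at least 3;*

*(iii) the graph of short pairs has maximum degree three, has no 4-cycle, and has no triangles other than tiles.*

*Proof.* A *wire* is a long chain of unit steps. Wires meet in threes, either at a common endpoint (a *junction*) or at the three vertices of a triangular tile. In a tiling, give an end of a wire the bit 1 if its end step is used as a tile.

At a junction exactly one of the three bits is 1, and we write ONE for this relation. At a triangle the three bits are equal. Along a wire the used steps alternate, so its two end bits are equal or opposite according to the parity of its length. Conversely, any bits obeying these rules come from a tiling.

This provides negation and copying. Joining two arms of a triangle by an equality wire gives a free bit on the third arm. Doing the same at a junction forces the third bit to be 1. The relation $z=x\wedge y$ is expressed by the planar network

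$$\mathrm{ONE}(z,u,\neg x),\qquad\mathrm{ONE}(z,u',\neg y),\qquad\mathrm{ONE}(u,u',t),$$

with $t$ free.

Write the formula as a circuit of size $O(s)$ with its output forced to 1. Draw it in an $O(s)\times O(s)$ grid, giving each connection its own rows and columns. Replace each crossing by a planar crossover circuit of constant size (Goldschlager, 1977). Only finitely many patterns of grid squares occur. After scaling by a constant, we may therefore assume that:

- wires are polygonal and turn by at most $60^\circ$ at each bend;
- arms meet at $120^\circ$;
- segments have length at least 100, and nonadjacent segments are at least 10 apart.

At a triangle node, cut the three arms at distance $\sqrt{5/12}$ from the node.

Replace each segment by unit steps. All steps follow the segment, except for five in its middle, which make angles $\varphi,\varphi,0,-\varphi,-\varphi$ with it, where $0\le\varphi\le60^\circ$. A chain of $k$ such steps spans $k-4(1-\cos\varphi)$, which can be any length in $[k-2,k]$. So both the length and the desired parity can be met.

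Points two steps apart are at distance at least $\sqrt3$, since all angles are at least $120^\circ$. Three consecutive steps within a segment advance by at least 2. Together with the angles between segments and their separation, this gives (ii). Property (iii) holds by construction. □

Let $P\subset\mathbb R^d$ consist of $M$ translates of $P_0$ at mutual distance at least 2, with all masses equal to one. Put

$$\Delta(A)=1+Q(A)-\tfrac34|A|.$$

This vanishes on tiles. We claim that every other nonempty set satisfies

$$\Delta(A)\ge|A|/20,\qquad\text{and hence}\qquad Q(A)\le16\Delta(A).\tag{9}$$

A singleton has $\Delta=1/4$, and a pair that is not a tile has $\Delta\ge1/8$. If $A$ has $k\ge3$ points and $e$ short pairs, then (7) gives $kQ(A)\ge3\binom k2-2e$. Therefore

$$\Delta(A)\ge\tfrac34k-\tfrac12-2e/k.$$

By (iii), $e\le2$ for $k=3$, $e\le4$ for $k=4$, and $e\le3k/2$ for $k\ge5$. Each case gives (9).

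Apply Lemma 1 with $b=\Lambda+\frac d2\log(8/9)$. With this choice, the main term of (8) assigns both kinds of tile the same cost per point, say $\pi=\frac34b+O(1)$. So $R(A)-\pi|A|=O(\rho b)$ for tiles. For other sets, (9) gives

$$R(A)-\pi|A|\ge b\Delta(A)-O(|A|)-O(\rho b\Delta(A))\ge b|A|/40$$

once $W$ is large and $\rho$ is small.

Take $W=s^{\lceil4/\xi\rceil}$ and $D_0=W^{1/2-\xi}$, so that $\rho|P_0|\to0$ as $s\to\infty$. If a partition $S$ of $P$ places $t$ points in classes that are not tiles, then

$$R(S)\ge\pi|P|+bt/40-o(bM).$$

If the formula is satisfiable, then $\min R\le\pi|P|+o(bM)$. Any partition of deficit at most $M$ then has $t<M$, so it tiles at least one copy of $P_0$. If the formula is unsatisfiable, no copy can be tiled. By Lemma 2, a partition of deficit at most $M$ for the corresponding sequence decides satisfiability.

For Theorem 4(a), take $M=1$. Then $s\le N=O(s^2)$ and $n=s^{O(1)}$. A running time of $2^{o(\sqrt N)}$ would be $2^{o(s)}$, contradicting ETH.

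For Theorem 5, fill the ball of radius $D_0$ with copies. Then

$$M=\Omega\big((D_0/s)^d\big)=\Omega(W^{d/2-2d\xi}),\qquad|P|=O(W^{d/2}),\qquad n=O(W^{1+(1+\xi)d/2}).$$

For sufficiently small $\xi$ and large $s$, this gives $M\ge n^{d/(d+2)-\varepsilon}$. The reduction takes polynomial time. □

### D Proofs of Theorems 4(b) and 6

We reduce from vertex cover, and write $\tau(G)$ for the size of a smallest cover of a graph $G$. A *layout of $G$ with radius $D\ge1$* is a set $P\subset\mathbb R^d$ consisting of two *heavy* points at distance 1 for each vertex and one *light* point $y_e$ for each edge. We require that:

- **(L1)** Heavy points of different vertices are at least 10 apart, and all points are at least $1/2$ apart.
- **(L2)** For $e=uv$, one heavy point of $u$ and one of $v$ are at a common distance $r_e\le D$ from $y_e$. Every other heavy point, and the midpoint of every vertex's pair, has squared distance at least $r_e^2+1$ from $y_e$.

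We tune the counts so that splitting a pair costs slightly more than merging it, while a light point gains if one of its endpoints is split.

**Lemma 4.** *Given a layout with points of norm at most $D_0$, and $\beta\in(0,1)$, one can construct a sequence with $|P|\le N=O(|P|)$ in time polynomial in $|P|$, $D$, $D_0$ and $1/\beta$. For some $\mu$ of order $\beta D^{-2d-2}$, every partition $S$ of its contexts yields in polynomial time a vertex cover of size at most*

$$\tau(G)+\operatorname{def}(S)/\mu+\beta|P|.$$

*Proof.* Give heavy points mass 1 and light points mass $\mu$, where $1/\mu=\lceil CD^{2d+2}/\beta\rceil$. In Lemma 1, take $b=(2\Lambda-d\log2)/(1+\mu)$. Let $R_0$ be the main term of (8). Choose $W$ polynomially large, so that $|R-R_0|\le b\mu\beta/10$ for all classes, $\Lambda+\frac d2\log\mu\ge b/4$, and $b\ge\max(d,\Lambda)$. By Lemma 2, it suffices to treat partitions of $P$.

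Give each heavy point the *price* $\Lambda-b\mu/4$, and give $y_e$ the price $b\mu r_e^2+\frac d2\mu$. Let $X(A)$ be $R_0(A)$ minus the prices of the points of $A$. A single heavy point has $X=b\mu/4$. By the choice of $b$, the pair of a vertex has $X=0$.

Let a class $A$ have a heavy part $A_1$ of size $k$, and $l$ light points. Call $y_e\in A$ *served* if $A_1$ is a single point at distance $r_e$ from $y_e$. Let $l'$ count the unserved light points. Put $k'=0$ if $A_1$ is the pair of a vertex, and $k'=k$ otherwise. We claim that

$$X(A)\ge b\mu\,(k'/4+l'/2-\beta/10).\tag{10}$$

Define

$$\psi(z)=\sum_{y_e\in A}\min\{\|y_e-z\|^2,\;r_e^2+1\}.$$

Each term is $4D$-Lipschitz, and is constant outside the ball of radius $2D$ about $y_e$. By (L1), any point lies in $O(D^d)$ of these balls. Hence $\psi$ is $O(D^{d+1})$-Lipschitz, and everywhere $\psi\ge\sum_{y_e\in A}(r_e^2+1)-O(D^{d+2})$. At the centroid $z$ of $A$,

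$$Q(A)\ge\sum_{x\in A_1}\|x-z\|^2+\mu\psi(z).$$

Suppose first that $A_1$ is a single point or the pair of a vertex, with centroid $\bar x$. Completing the square in $\|z-\bar x\|$ gives

$$Q(A)\ge Q(A_1)+\mu\psi(\bar x)-O(\mu^2D^{2d+2}).$$

By (L2), $\psi(\bar x)=\sum_{y_e\in A}r_e^2+l'$. Served points occur only when $k=1$, and there are $O(D^d)$ of them. Therefore

$$\log\mu(A)\ge\log k+\mu(l-l')-O(\mu^2D^{2d}).$$

Together these give

$$X(A)\ge b\mu k'/4+(b-d/2)\mu l'-O(b\mu^2D^{2d+2}),$$

which implies (10).

In the remaining cases, $k'=k$ and $l'=l$. The term $b\mu\psi(z)$ exceeds the light prices by at least $b\mu l/2-b/100$. If $k=0$, then (10) follows from $\Lambda+\frac d2\log\mu\ge b/4$. Otherwise $A_1$ involves several vertices, and at least $k^2/6$ of its pairs of points belong to different vertices. Then $Q(A_1)\ge100k/6$ by (7), while the heavy prices total at most $kb$. This proves (10).

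Given $S$, take every vertex whose pair is not the heavy part of a class, and add one endpoint for each unserved light point. The result $V'$ is a vertex cover. Let $\Pi$ be the sum of all prices. Summing (10) and allowing for the error in (8) gives

$$R(S)-\Pi\ge b\mu\,(|V'|/2-\beta|P|/5).$$

Conversely, split exactly the pairs of a smallest cover, and let every light point be served. Since the centroid minimizes the weighted sum of squares and $\log(1+x)\le x$, we get

$$\min R-\Pi\le b\mu\,(\tau(G)/2+\beta|P|/10).$$

Subtracting the two inequalities proves the lemma. □

**Proof of Theorem 4(b).** Under ETH, vertex cover cannot be solved in time $2^{o(|V|+|E|)}$ (Impagliazzo et al., 2001). We show that every graph has a layout in $\mathbb R^3$ with polynomially bounded coordinates.

Label the vertices $s+1,\dots,2s$, where $s\ge5$. Give vertex $t$ the heavy points $x(t)=(t,t^2,t^3)$ and $x(t)-(0,0,1)$. For an edge $e=uv$, put $\sigma=u+v$ and

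$$q_e(t)=(t-u)^2(t-v)^2(t^2+2\sigma t+1+3\sigma^2-2uv).$$

Its coefficients of $t^6,t^5,t^4$ are $1,0,1$. Matching the coefficients of $t^3,t^2,t$ therefore determines a point $y_e\in\frac12\mathbb Z^3$ with

$$\|x(t)-y_e\|^2=r_e^2+q_e(t)\quad\text{for all }t,$$

where $r_e=\|x(u)-y_e\|$. At vertices other than $u,v$ we have $q_e(t)\ge1$. In particular, different edges have different light points.

The third coordinate of $y_e$ is $\sigma(1+2\sigma^2-3uv)$. This is at least $\sigma+\frac54\sigma^3$, and so exceeds $t^3+1$ for every vertex $t$. Lowering $x(t)$ by $1/2$ or by $1$ thus adds at least 1 to its squared distance from $y_e$. This verifies (L1) and (L2).

Apply Lemma 4 with $\beta=1/(2|P|)$. A posterior mode yields a smallest cover, while $N=O(|V|+|E|)$ and $n\le N^C$. □

**Proof of Theorem 6.** We spread the graph over many small configurations. This keeps the radius small, and hence keeps $\mu$ large.

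*A gap problem.* We use the PCP theorem with quasilinear length (Dinur, 2007), followed by the linear reductions of Papadimitriou and Yannakakis (1991). Together they map a 3-CNF formula with $s$ clauses, in polynomial time, to a number $\tau_0$ and a graph $G_0$ of bounded degree with $v$ vertices, where $s\le v\le s\log^{O(1)}s$. If the formula is satisfiable, then $\tau(G_0)\le\tau_0$. Otherwise $\tau(G_0)\ge\tau_0+\gamma v$, for an absolute constant $\gamma>0$.

Fix a small $\kappa>0$, and put $L=\lceil v^{1/(d-1+\kappa)}\rceil$ and $k=\lceil L^\kappa\rceil$. Then $v\le kL^{d-1}=O(v)$.

*A periodic host graph.* In $\mathbb R^d$, where $d\ge3$, take the lines in direction 1 whose other coordinates lie in $d\mathbb Z$. For each $j=2,\dots,d$, add the lines in direction $j$ whose first coordinate lies in $j+d\mathbb Z$ and whose remaining coordinates lie in $d\mathbb Z$. The union is connected, and at most two lines pass through any point.

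Cut each unit segment between integer points into halves. As an exception, cut into thirds the translates by $2d\mathbb Z^d$ of the segment $[2,3]\times\{0\}^{d-1}$. The resulting periodic graph $\mathcal H$ has three properties.

1. Every vertex lies on an odd closed walk of bounded length. Indeed, the boundary of $[2,2+d]\times[0,d]$ in the first two coordinates is an odd cycle.
2. The closed ball with an edge as diameter contains no other vertex.
3. There is a periodic choice of unit vectors $t_g$, with $t_g$ orthogonal to all edges at the vertex $g$, such that adjacent vertices have nonparallel vectors. Indeed, no two crossings are adjacent, and at every other vertex the admissible subspace has dimension at least two.

*Routing.* Place the vertices of $G_0$ in the mesh $\{1,\dots,L\}^{d-1}$, at most $k$ at each point. Orient the edges. Greedy coloring splits them into $O(k)$ partial permutations of the mesh.

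Any permutation of this mesh can be carried out by $O(L)$ rounds of disjoint swaps between neighbors (Alon et al., 1994). Use the last coordinate of $\mathbb Z^d$ as time, and return straight down at the end. This routes all the edges in a box of side $O(L)$, with $O(k)$ visits to each lattice point.

Scale the lattice by $2d$, and replace each step by a path of bounded length in $\mathcal H$. Where necessary, add a closed walk from property 1, so that every edge becomes a walk of odd length. Subdivide the edges of $G_0$ accordingly, obtaining a graph $G$. There is now a map from $G$ to $\mathcal H$ that sends edges to edges, with $O(k)$ vertices over each vertex of $\mathcal H$. The graph $G$ has $O(kL^d)$ vertices and edges. Inserting two vertices into an edge raises the cover number by exactly one, so $G$ retains the gap $\gamma v$ around a known threshold.

*The layout.* Let $\nu=d^{-1/2}(1,\dots,1)$ and $K=Ck$, with $C$ large. Give the $r$th vertex over $g$ the heavy points

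$$Kg+20r\,t_g\pm\nu/2.$$

Consider an edge $e$ of $G$ lying over $gg'$. At its endpoint over $g$, select the heavy point $x$ whose sign $\sigma$ satisfies $\langle\sigma\nu,g'-g\rangle>0$. Select $x'$ over $g'$ symmetrically. Choose $y_e$ to solve

$$\langle y_e-x,t_g\rangle=0,\qquad\langle y_e-x',t_{g'}\rangle=0,\qquad\|y_e-x\|=\|y_e-x'\|.$$

These are three linear equations. After rescaling by $1/K$, they are $O(k/K)$ perturbations of equations satisfied by $(g+g')/2$. The unperturbed normals $t_g,t_{g'},g'-g$ are linearly independent by property 3. So there is a solution within $O(k)$ of $K(g+g')/2$, uniformly by periodicity. Put $r_e=\|y_e-x\|$.

For large $C$, property 2 gives (L2) for the points over all vertices other than $g,g'$. The other heavy points and midpoints over $g$ have the form $x+20r't_g-\vartheta\sigma\nu$, with $r'$ an integer and $\vartheta\in\{0,\frac12,1\}$, not both zero. Their squared distance from $y_e$ is

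$$r_e^2+2\vartheta\langle\sigma\nu,y_e-x\rangle+\|20r't_g-\vartheta\sigma\nu\|^2\ge r_e^2+1,$$

because the inner product is positive and of order $K$. The same argument applies over $g'$.

Two light points over the same edge of $\mathcal H$ differ by at least 20 in their projection on $t_g$ or on $t_{g'}$. Light points over different edges are at distance $\Omega(K)$. The other requirements of (L1) are immediate. We thus have a layout with $D=O(k)$ and $|P|=O(kL^d)=O(vL)$.

*Conclusion.* Apply Lemma 4 with $\beta=\gamma v/(3|P|)=\Omega(1/L)$. Then $N=O(L^{d+\kappa})$, and $n$ is polynomial in $N$. Satisfiability is decided by any partition whose deficit is at most

$$\mu\gamma v/3=\Omega\big(L^{d-2-(2d+1)\kappa}\big).$$

For sufficiently small $\kappa$ and large $s$, this exceeds $N^{1-2/d-\varepsilon}$. Choose $0<c<\kappa/(d(d+\kappa))$. Then $N^{1-1/d+c}=O(v^{1-c'})=o(s)$ for some $c'>0$. An algorithm as in the theorem would therefore contradict ETH. □
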